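# ARBORESCENCE OPTIMIZATION OVER ORDERED SEMIGROUPS WITHOUT CANCELLATION OR SORTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiadis showed that Edmonds' contraction method finds an optimal arborescence whenever the arc costs lie in a totally preordered commutative semigroup. We show that every problem of this class, on a graph with $n$ nodes and $m$ arcs, can be solved deterministically in time
$$O\Big(m+\min\big\{\,n\log n,\ \ (m\log\log n)^{1/3}(n\log n)^{2/3},\ \ m\sqrt{\log n\log\log n}\,\big\}\Big),$$
where one addition or comparison of costs counts as one step. No subtraction, cancellation law or sign condition is needed. The bound is linear for $m\ge n\log n$, and it is $o(n\log n)$ for $m=o(n\log n/\log\log n)$.

**Key words.** Minimum Cost Arborescence, Ordered Semigroup, Sorting Barrier, Lexicographically Optimal Arborescence.

## 1. Introduction

The minimum-cost arborescence problem asks for a cheapest spanning tree directed away from a given root. For real costs it was solved by Chu and Liu [4] and by Edmonds [7]. Tarjan [16] gave an $O(m\log n)$ implementation, and Gabow, Galil, Spencer and Tarjan [11] obtained $O(m+n\log n)$, the best published bound for arbitrary real costs that we know of. Georgiadis [13] proved that the method stays correct when costs are combined by any commutative, associative and monotone operation. No time bound is given there. Performing each contraction afresh takes $O(mn)$ operations.

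Here we solve the whole class of [13] within the bound stated in the abstract. Thus the general problem is never slower than the bound of [11], and on sparse graphs it takes less time than sorting the nodes. The difficulty is that reduced costs do not exist, and that a common summand can turn a strict inequality into a tie. Two partial solutions must therefore be compared together with the costs of suitably chosen other nodes. Our main tool, Lemma 3.4, shows how searches that were run independently, with different sets of such nodes, can be united into one contractible set.

Several ingredients are borrowed. Contracting shortest-path balls goes back to Lovász [15]; see also Fischer and Oshman [9]. The bounded recursion is that of Duan, Mao, Mao, Shu and Yin [5] for shortest paths with nonnegative real lengths. The local searches, the grouping along a forest and the charging to its edges come from Duan, Mao, Shu and Yin [6], whose bound was sharpened for sparse graphs in [14]. As we recall it, the unrefereed C-HD draft discussed in [14] obtains the exponents $1/3$ and $2/3$ for real shortest paths by using sorted adjacency lists, as we do. We schedule components and meld heaps as Cheriton and Tarjan [3] do, and search through heaps as Eppstein [8] does. Section 3.2 is the method of [11] with a different representation of costs.

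Section 2 fixes the model and notation. Section 3 presents the algorithms and their proofs, and Section 4 treats particular cost structures.

## 2. Terminology and Definitions

As in [13], costs belong to a set $V$ with a relation $\preceq$ and an operation $\oplus$ such that:

1. any two elements are comparable under $\preceq$;
2. $\preceq$ is transitive;
3. $\oplus$ is commutative and associative;
4. $u\preceq v$ and $u'\preceq v'$ imply $u\oplus u'\preceq v\oplus v'$.

Write $u\prec v$ when $v\preceq u$ fails. Then
$$u\preceq v\ \Rightarrow\ u\oplus z\preceq v\oplus z,\qquad\quad u\oplus z\prec v\oplus z\ \Rightarrow\ u\prec v.\tag{2.1}$$
A summand cannot in general be removed from a weak inequality. For example, take nonincreasing pairs of reals, ordered lexicographically, and let $\oplus$ keep the two largest of the four coordinates. Then $(3,1)\prec(3,2)$, but adding $(4,0)$ to either gives $(4,3)$.

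We use two formal symbols: $0$ for an empty sum, and an absorbing element $\infty$ above all of $V$. The algorithms never compare $0$ with a cost.

The input is a simple directed graph $G=(N,A)$ with costs $c_a\in V$ and a root $r$. We assume that every node is reachable from $r$, that no arc enters $r$, and that $n\ge16$. An *$x$-arborescence* is a tree directed away from $x$. Its cost is the $\oplus$-sum of its arc costs. Put $L=\lceil\log_2 n\rceil$ and $\lambda=\lceil\log_2L\rceil$.

We use a random access machine with $O(\log n)$-bit words. Elements of $V$ can only be copied, added and compared, each in one step. Besides linear-time selection [2] and disjoint sets with $O(\lambda)$ amortized time per operation [17], we need two standard structures.

*Sum tables* (compare [1]). A sequence of $O(m)$ elements can be maintained so that appending takes $O(\lambda)$ amortized time and the sum of any interval takes $O(1)$ time. For each aligned block of length $2^j$, store its prefix sums as elements arrive and its suffix sums once it is full. Every interval of two or more terms is a suffix of one such block followed by a prefix of the next, and $j$ is found by table lookup. Appending takes time logarithmic in the length. Using this structure within consecutive pieces of $L$ terms, and again on the totals of the pieces, gives the claim.

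*Leftist heaps* [17, Section 3.3]. These heap-ordered binary trees can be built in linear time, and their subtrees are leftist heaps. Any $h$ of them, nonempty and with $q$ elements in all, can be melded in time $O(h+h\log(q/h))$. To add a value to all elements, we record it at the root and pass it to the children when the root is visited. By (2.1), heap order is preserved.

## 3. Optimization Problem and Fast Algorithms

A spanning $r$-arborescence is *optimal* if its cost is $\preceq$ that of every spanning $r$-arborescence. This section proves the following.

**THEOREM 3.1.** *For every $V$ with Properties 1–4, an optimal $r$-arborescence can be found deterministically, in the model of Section 2, in time*
$$O\Big(m+\min\big\{\,nL,\ (m\lambda)^{1/3}(nL)^{2/3},\ m\sqrt{L\lambda}\,\big\}\Big).$$

### 3.1. Contraction

Contracted graphs may have loops and parallel arcs. The *selected arc* of a node $x\ne r$ is a cheapest non-loop arc entering $x$. Its cost is $z_x$, and $Z(K)=\bigoplus_{x\in K}z_x$. If all nodes other than $r$ have selected arcs and these form no cycle, they form an optimal arborescence, by Property 4.

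Let $W\subseteq N-r$ with $|W|\ge2$. Suppose that each $x\in W$ has an $x$-arborescence $T_x$ with node set $W$ and cost $p_x$. Call $W$ *contractible* if the following holds.

> Whenever a spanning $r$-arborescence $T$ enters $x\in W$ from outside $W$, the cost $p_x$ is $\preceq$ the total cost of the arcs of $T$ entering nodes of $W-x$.

To *contract* $W$, add $p_x$ to the cost of every arc entering $x$, for each $x\in W$, and identify the nodes of $W$. To *expand* an arborescence of the new graph, add $T_x$ to it, where $x$ is the node at which it enters $W$. Contracting a single node changes nothing. The next lemma is a form of [13, Theorem 3.1].

**LEMMA 3.2.** *If $W$ is contractible, the expansion of an optimal arborescence of the contracted graph is optimal.*

*Proof.* Expansion preserves cost. Given a spanning $r$-arborescence $T$, let $x$ be a node of $W$ nearest to $r$ in $T$, and remove the arcs entering $W-x$. What remains is a spanning arborescence of the contracted graph. By contractibility, its cost there is $\preceq$ the cost of $T$. $\square$

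A cycle of selected arcs is contractible with $p_x=Z(W-x)$. Prefix and suffix sums give these values in $O(|W|)$ time.

In all our contractions, any one $T_x$ can be listed in $O(|W|)$ time. All expansions together then take $O(n)$ time. Indeed, process the forest of contractions from the top. When an arc is chosen for a node, walk up from its original head to that node and assign the arc to every node passed. This identifies the entry points and visits each node once.

### 3.2. Contraction along a path

We first obtain the bound $O(m+nL)$.

The current cost of an arc is its original cost plus a correction that depends only on its original head. Each current node keeps a sum table. Each original node keeps a pointer to its current node, a value, and a position in that table. Its correction is the value plus all later terms of the table. In a contraction, the member $x$ with the most original nodes appends $p_x$ to its table and hands the table to the new node. The original nodes of the other members are updated explicitly, which happens at most $L$ times to each. So current endpoints and costs are available in $O(1)$ time, at a total expense of $O(nL)$.

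Initially only $r$ is *finished*. We grow a sequence $x_1,\dots,x_q$ in which the selected arc of $x_i$ comes from $x_{i+1}$. Select an arc for $x_q$, and let $y$ be its tail.

- If $y$ is finished, declare the whole sequence finished, clear the data below, and start a new sequence at an unfinished node.
- If $y=x_i$, contract the cycle $x_i,\dots,x_q$.
- Otherwise append $y$.

There are $O(n)$ selections. To perform them, we keep for each tail at most one *active* arc, whose head is the *home* of that tail. Other kept arcs are *passive* and are listed at their heads. Tails with active arcs are the items of a forest of Fibonacci trees, and each root is listed at its home. We maintain this invariant:

> If $y$ is the parent of $y'$, some kept arc from $y$ enters the home of $y'$ and costs no more than the active arc of $y'$.

When $x$ is appended, delete it from the forest and drop its active arc, if it has one. For each tail $y$ of an arc entering $x$, make a cheapest such arc active and the former active arc passive. Cut $y$ from its parent, or insert it, and list it at $x$.

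When a cycle is contracted, delete its nodes from the forest and concatenate their root lists. Then examine each passive arc entering the cycle. If it has become a loop, drop it. Otherwise the active arc of its tail $y$ entered a later node of the sequence, so the two arcs are now parallel. Keep the cheaper one as active, drop the other, and cut $y$. Both updates preserve the invariant, by (2.1).

No passive arc enters $x_q$. Every dropped arc entering $x_q$ is by now a loop, or is no cheaper than a parallel kept arc. By the invariant, a cheapest non-loop arc entering $x_q$ is therefore the active arc of a root listed at $x_q$. To find it, link roots of equal rank in that list, with the cheaper as parent, until the ranks are distinct, and then scan the list.

With cascading cuts, ranks are $O(L)$, an insertion or cut takes $O(1)$ amortized time, and a deletion or selection takes $O(L)$ [10]. That analysis counts roots and marked items, so it is unaffected by keeping several root lists. There are $O(m)$ insertions and cuts and $O(n)$ deletions. The total is $O(m+nL)$.

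### 3.3. Balls

To do better we contract larger sets. Let $H\subseteq N-r$ and $s\in H$, and suppose that the selected arcs of $H-s$ form an $s$-arborescence on $H$. We search backwards from $s$.

An arc entering $H$ from outside is an *exit*. For the search only, introduce auxiliary nodes $\omega_0,\omega_1,\dots$ and regard $\omega_0$ as the tail of every exit. The only arc entering $\omega_i$ comes from $\omega_{i+1}$ and has cost $z_{\omega_i}=0$.

A *search problem* $(S,I,B)$ consists of a node set $S\ni s$, a bound $B\in V\cup\{\infty\}$, and a set $I$ of *entries* $(a,v)$. Here $a$ is an arc with head in $S$, and $v\in V$ is the *value* of the entry. The entry is *live* if the tail of $a$ is outside $S$.

A *route* $M$ is an entry $(a_0,v)\in I$ followed by arcs $a_1,\dots,a_q$, $q\ge0$, where $a_i$ enters the tail of $a_{i-1}$, and all tails are distinct and outside $S$. The tail of $a_q$ is the *end* of $M$. The other tails form its *interior* $\operatorname{int}M$. For a finite set $K\supseteq\operatorname{int}M$ disjoint from $S$, define
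$$M[K]=v\oplus c_{a_1}\oplus\dots\oplus c_{a_q}\oplus Z(K\setminus\operatorname{int}M).$$
The bound also counts as a route. It has empty interior, its end lies outside every set, and $B[K]=B\oplus Z(K)$.

A route *leaves* $K$ if its interior lies in $K$ and its end does not. A route whose end is outside $K$ has a prefix that leaves $K$. We use two further facts throughout:
$$M[K]\preceq M'[K]\ \Rightarrow\ M[K']\preceq M'[K']\quad\text{for }K'\supseteq K,\tag{3.1}$$
$$M'[K]\preceq M[K]\quad\text{if }M'\text{ is a prefix of }M.\tag{3.2}$$
The first follows from (2.1), and the second from the minimality of the $z_x$.

A *ball* is a finite set $U$ disjoint from $S$, together with a *level* $\beta$ and, for each $x\in U$, a route $P_x$ with end $x$ and interior in $U-x$. It must have two properties.

- **P1:** $P_x[U-x]\preceq M[U-x]$ for every $x\in U$ and every route $M$ leaving $U-x$.
- **P2:** $P_x[U]\preceq\beta$ for every $x\in U$, and $\beta\preceq M[U]$ for every route $M$ leaving $U$.

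The ball is *full* if $\beta=B[U]$. Note that $z_x$ is absent from P1. Contractibility will require this, and P1 cannot be recovered from the same inequality with $z_x$ added.

The *residual problem* of the ball is $(S\cup U,I^U,B[U])$. Its entries are $(a,v\oplus Z(U))$ for $(a,v)\in I$, and $(a,P_x[U-x]\oplus c_a)$ for arcs $a$ entering $x\in U$. A residual route that starts at $x\in U$ becomes a route of the original problem when $P_x$ is put in front of it. In particular, every live residual entry has value $\succeq\beta$.

**LEMMA 3.3.**

*(i) Let $I'\subseteq I$ and $B'\preceq B$. Suppose that the value of each live entry of $I$ is $\succeq B'$ or is $\succeq$ the value of an entry of $I'$ with the same tail. Then every ball of $(S,I',B')$ is a ball of $(S,I,B)$.*

*(ii) If $U$ is a ball of level $\beta$, and $U'$ is a ball of level $\beta'$ of its residual problem, then $U\cup U'$ is a ball of level $\max\{\beta\oplus Z(U'),\beta'\}$.*

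*(iii) Let $U$ be a ball of level $\beta$, and let $v$ be $\preceq B[U]$ and $\preceq$ the value of every live residual entry. Then the level may be replaced by $\max\{\beta,v\}$. If a live residual entry has value $v$ and tail $x$, then $x$ may be added through that entry, with level $\max\{\beta,v\}\oplus z_x$.*

*Proof.* (i) For a route $M$ of $(S,I,B)$, either $B'[K]\preceq M[K]$ for all admissible $K$, or its first entry can be replaced by one from $I'$ of no greater value. Both properties follow.

(ii) Taking prefixes gives P1 for $x\in U$, and gives $\beta\oplus Z(U')\preceq M[U\cup U']$ for $M$ leaving $U\cup U'$. The first half of P2 is immediate. The rest follows from this claim, with $X=U'-x$ and $X=U'$: if $X\subseteq U'$ and $M$ leaves $U\cup X$, some residual route $M^*$ leaving $X$ has $M^*[X]\preceq M[U\cup X]$.

If the interior of $M$ avoids $U$, take $M$ itself. Otherwise split $M$ at its last interior node $y$ in $U$ into $M_1$ and $M_2$. Let $R$ be the set of interior nodes after $y$, and let $K=(U\cup X)\setminus(R\cup\{y\})$. Since $M_1$ has a prefix leaving $U-y$, we have $P_y[K]\preceq M_1[K]$. Adding the costs of the arcs of $M_2$ to both sides proves the claim.

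(iii) Apply (ii) with $U'=\emptyset$ and $\beta'=v$, or with $U'=\{x\}$ and $\beta'=v\oplus z_x$. $\square$

Part (ii) joins balls computed one after another. The next lemma joins overlapping balls computed independently.

**LEMMA 3.4.** *Let $I=I_0\cup\dots\cup I_h$, and let $U_j$, with routes $P^j_x$, be a ball of $(S,I_j,B)$. Let $\beta$ be the level of $U_0$. Put $K_j=U_0\cup U_j$, and $\beta[K]=\beta\oplus Z(K\setminus U_0)$ for $K\supseteq U_0$. Assume for each $j\ge1$ that*

*(a) $P^j_x[K_j-x]\preceq\beta[K_j-x]$ for all $x\in U_j\setminus U_0$;*

*(b) $I_j\subseteq I_0$, or $U_j$ is full, or $\beta[K_j]\prec M[K_j]$ for every route $M$ from $I_j$ leaving $U_j$.*

*Then $U=\bigcup_jU_j$ is a ball of $(S,I,B)$ of level $\beta[U]$, where $P_x$ is a route $P^j_x$ minimizing $P^j_x[U-x]$.*

*Proof.* Give each route an index $j$ such that it starts in $I_j$. Take $j=0$ whenever possible, and also for the bound. If a route $M'$ of index $j$ leaves $U_j$, then
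$$\beta[K_j]\preceq M'[K_j].\tag{3.3}$$
For $j=0$ this is P2. For full $U_j$ it follows from $\beta\preceq B[U_0]$ and $B[U_j]\preceq M'[U_j]$. In the remaining case it is assumed. Now (3.3), applied to prefixes, gives the second half of P2 for $U$. The first half follows from (a) and from P2 for $U_0$.

For P1, let $M$ have index $j$ and leave $U-x$. If $x\in U_j$, apply P1 for $U_j$ to the prefix of $M$ leaving $U_j-x$. Otherwise $M$ has a prefix $M'$ leaving $U_j$, and it suffices to show $P_x[U-x]\preceq M'[U-x]$.

If $x\notin U_0$, then $K_j\subseteq U-x$. So (a) and (3.3) give
$$P_x[U-x]\preceq\beta[U-x]\preceq M'[U-x].$$

If $x\in U_0$, then $j\ge1$. When $U_j$ is full, we have $P^0_x[U_0-x]\preceq B[U_0-x]$ and $B[U_j]\preceq M'[U_j]$, and both inequalities extend to $U-x$. Otherwise
$$P^0_x[K_j]\preceq\beta[K_j]\prec M'[K_j].$$
Both outer terms contain the summand $z_x$. Since the inequality is strict, (2.1) allows us to remove it. The resulting inequality on $K_j-x$ extends, weakly, to $U-x$. $\square$

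### 3.4. Computing a large ball

Assume $m\le nL$. Fix an integer $k$ with $1\le k\le L$, and put
$$d=\lceil m/n\rceil,\qquad\kappa=\min\{k,d\},\qquad t=k\kappa\lambda .$$
Then $d\le L\le2^t$ and $2\le t\le L^3$. The *initial problem* has $S=\{s\}$, $B=\infty$, and an entry $(a,c_a)$ for each arc entering $s$.

**Packets and links.** The arcs entering a node are kept in a leftist heap, which we view as a binary tree of *packets*. A packet is built from at most $d+1$ subheaps; the *top* packet is built from the whole heap. We take a cheapest root into the packet and replace it by its children, $d$ times or until nothing remains. The at most $2d+1$ remaining subheaps are divided between at most two child packets. A packet with a child thus has exactly $d$ arcs, none dearer than any arc below it. Packets are built when first needed, in $O(d\lambda)$ time each, and the shape of the heap is not changed.

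A packet has a list of at most $d+2$ *links*, sorted by cost and with distinct *targets*.

- For each tail $y$ occurring in the packet, a cheapest arc from $y$ in it gives an *arc link* of the same cost. Its target is the top packet of $y$.
- Each child packet is the target of a *descent link*, whose cost is that of the dearest arc in the packet.

One extra descent link, the *starting link*, belongs to $s$ and leads to its top packet. Its cost is the least cost in the heap of $s$.

**State.** The search *opens* packets through links, beginning with the starting link. A link is *live* until its target is open, and *dead* afterwards. Opening the top packet of $x\ne s$ *absorbs* $x$. Let $U^*$ be the set of all absorbed nodes. Each $x\in U^*$ has a route $P_x$ of the initial problem, stored as a last arc and a pointer to an immutable prefix. Its *offset* is $p_x=P_x[U^*-x]$, and $p_s=Z(U^*)$.

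The *key* of a link of $x$ is $p_x$ plus its cost. An arc link *stands for* the entry $(a,p_x\oplus c_a)$. A descent link stands for these entries for all arcs in or below its target. Their values are $\succeq$ its key. Let $I(J)$ be the set of entries for which the links of $J$ stand.

When $x$ is absorbed, $z_x$ is implicitly added to all other offsets and to all keys, bounds, levels and queue separators in use. To implement this, we append $z_x$ to a sum table and store with each value the table length at its creation. Current values are then available in $O(1)$ time, and weak inequalities between them persist.

We need the following *covering property*. Start from a set $J$ of live links, with $S=U^*\cup\{s\}$. Open packets through links of $J$ or of packets so opened, and suppose that the newly absorbed nodes form a ball of $(S,I(J),B)$. Call the live links of $J$ and of these packets *available*. Then available links stand only for residual entries. Moreover, for each live residual entry, some available link stands for an entry with the same tail and no greater value.

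For the second statement, descend towards the packet containing the arc of the entry, starting from its link in $J$ or from the top packet of its head. If an unopened packet is met, use the descent link to the first one. Otherwise use the arc link with the same tail. Arc links of $J$ cover their own entries.

**Specification.** A call $\mathrm{Search}(J,B,b)$ receives a power of two $b$ and a set $J$ of live links with distinct targets and keys $\preceq B$, where $|J|\le\max\{1,b/L^3\}$. Let $S=U^*\cup\{s\}$ at its start. Let $w$ be the number of packets that it opens, including those opened by its descendants. We require:

- **R1:** The nodes it absorbs form a ball of $(S,I(J),B)$. The level is $\succeq$ the key of every descent link whose target it opens.
- **R2:** $w\le2b$. The call is either *complete*, with a full ball and all targets of $J$ open, or *partial*, with $w\ge b$.

For $b\le2^{11t}$, a *base call*, we use the following procedure.

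**Procedure Grow$(J,B,b)$.** Keep a binary heap of nonempty lists, ordered by the keys of their first links. It receives a one-link list for each member of $J$, and the list of each packet opened. If the heap is empty or its least key is $\succ B$, stop as complete. Otherwise, if $b$ packets have been opened, stop as partial. Otherwise delete the link of least key, open its target if the link is live, and repeat.

Begin with the empty ball, whose level is the minimum of $B$ and the keys of $J$. By covering, Lemma 3.3(iii) applies at each opening, with $v$ the least key. At a complete stop it lets us raise the level to the bound. So R1 holds throughout, and R2 holds at the end.

For $b>2^{11t}$, put $b'=b/2^t$ and $\mu=\lfloor b'/(3L^4)\rfloor$. The call keeps a *queue* of sorted lists of links, again keyed by their first links. The queue is a sequence of unsorted *blocks* of at most $\mu$ lists. Each block has a *separator* that is $\succeq$ its keys and $\preceq$ all later keys and separators. The last separator is $B$. If the last block is removed, an empty one replaces it.

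A list is inserted into the first block whose separator is $\succeq$ its key. This block is found by doubling and binary search from the front. An overfull block is halved at its median key, which becomes the separator of the first half.

**Procedure Search$(J,B,b)$, for $b>2^{11t}$.**

1. *Trials.* For each $\ell\in J$, run $\mathrm{Grow}(\{\ell\},B,k)$, interrupting it as soon as it has opened a packet marked in this call. If the trial stops as complete, $\ell$ is *deferred*. Otherwise $\ell$ is *retained*, and the packets that the trial opened are marked. Record the trial and undo it, except that links which were dead before it stay deleted.

2. *Groups.* The packets of a retained trial form a tree under the links that opened them. This tree shares at most its last packet with earlier ones. Their union is therefore a forest $F$, and each tree of $F$ has at least $k$ packets. Order the set $J_0$ of retained links by the positions of their targets in a depth-first traversal of $F$, ignoring directions. Cut this order into *groups* of $k$ links, the last possibly smaller. Sort each group by key and insert it into the queue.

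3. *Recursion.* While the queue is nonempty and fewer than $b$ packets have been opened:
   - Remove the first block. Let $B'$ be its separator.
   - Scan its lists for live links with key $\preceq B'$. Let $J'$ contain a copy of a cheapest one for each target.
   - Call $\mathrm{Search}(J',B',b')$.
   - Take each list of the block, and the list of each packet that this child call opened. Delete dead links from its front. Insert it if it is nonempty and its key is $\preceq B$.

   If the queue has become empty, raise the level to the bound and declare the call complete. Otherwise it is partial. Let $U_0$ be the set absorbed so far in this call, and $\beta$ its level.

4. *Union.* For each trial, let $v_i$ be the key, as recorded then, of its $i$th opening. Let $Y_i$ be the set that the trial had absorbed before this opening. Keep the longest initial run of openings satisfying
$$v_i\oplus Z(U_0\setminus Y_i)\preceq\beta\oplus Z(Y_i\setminus U_0).\tag{3.4}$$
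Open all kept packets that are not yet open, and choose the routes and the level as in Lemma 3.4.

**LEMMA 3.5.** *Search satisfies R1 and R2.*

*Proof.* We use induction on $b$. A list has at most $3L$ links, so $|J'|\le b'/L^3$, as required of the child.

Step 3 maintains R1 for $(S,I(J_0),B)$, starting from the empty ball as in Grow. A child changes routes only for nodes that it absorbs itself, so the queue stays ordered. Every available link with key $\prec B'$ lies in a list of the removed block, since lists left out of the queue have keys $\succeq B$. Two different available links with the same target are arc links with the same tail. By covering and Lemma 3.3(i), the child therefore returns a ball of the residual problem, and Lemma 3.3(ii) applies.

Every iteration opens a packet or deletes a link, so the loop ends. If the queue is empty, all available keys are $\succeq B$, and Lemma 3.3(iii) justifies raising the level.

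In Step 4, let $I_j=I(\{\ell\})$ for the $j$th trial, and let $U_j$ be its ball after the kept openings. If its $i$th opening absorbed $x\in U_j\setminus U_0$, then $v_i=P^j_x[Y_i]$ and $U_0\cup Y_i\subseteq K_j-x$. So (3.4) gives condition (a) of Lemma 3.4.

If all openings are kept, then either $I_j\subseteq I_0$ or the trial gives a full ball. Otherwise let opening $i$ be the first to violate (3.4). Then $U_j=Y_i$, and Lemma 3.3(iii) shows that $v_i\preceq M[Y_i]$ for every route $M$ of the trial leaving $Y_i$. Hence
$$\beta[K_j]\prec v_i\oplus Z(U_0\setminus Y_i)\preceq M[K_j].$$
Thus (b) holds, and the union is a ball. Choosing cheapest routes can only lower keys, so (3.4) also gives the statement about descent links in R1.

In a complete call, $\beta=B[U_0]$ and $v_i\preceq B[Y_i]$, where $B$ has its value at the start of the call. So *every opening of every trial is kept*. In particular, all targets of $J$ are opened, and the final ball is full. In a partial call $w\ge b$. In both cases $w\le b+2b'+k|J|\le2b$. $\square$

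**LEMMA 3.6.** *For $b=O(m)$, Search on the starting link with $B=\infty$ opens at least $b$ packets and takes $O(b(L/k+dt))$ time.*

*Proof.* Since $s$ is reachable from $r$, some route reaches $\omega_0$, and it can be continued indefinitely. Every ball is thus left by a route with value in $V$, and cannot have level $\infty$. So the call is partial.

At most $2b$ packets are opened, apart from trials, and they have $O(db)$ links. The calls that open a given packet form a path descending from the top call. We charge $O(t)$ to each of these packets and links a bounded number of times. We also charge $O(wt/k)$ to each non-base call that opens $w$ packets. Such calls occupy $O(L/t)$ depths, and calls at one depth open disjoint sets. The total is then as claimed. Below, $b$ and $w$ refer to the call under discussion. Note that $t/k=\kappa\lambda$ and that $|J|\le w$ by R2.

*Packets.* Building a packet costs $O(d\lambda)$. This also covers permanent deletions from its list during trials. A packet that is eventually opened pays once. Any other packet is built only in a trial of a partial call.

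*Base calls.* A heap operation takes $O(t)$ time. There are $O(1)$ of them for each member of $J$, each opened packet and each link deleted from a packet. A packet is opened by at most one base call.

*Steps 1, 2 and 4.* Consider a trial with $q\le k$ openings. Apart from permanent deletions, it passes $O(\kappa)$ links in each list, because their targets are distinct packets of the trial. It therefore takes $O(q\kappa\lambda)$ time. It uses a sum table of its own, so the main table is never undone.

Its share of Steps 2 and 4 is $O(q\lambda)$. Indeed, $U_0$ is an interval of the main table. For the last set $Y$ of the trial, $Z(U_0\setminus Y)$ is found by sorting at most $q$ positions and making $O(q)$ queries. The sums $Z(U_0\setminus Y_i)$ follow in a backward pass, and the sums $Z(Y_i\setminus U_0)$ in a forward pass. After the new nodes are appended, $Z(U\setminus U_j)$ is found in the same way. Together with the table of the trial, it gives each $P^j_x[U-x]$.

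In a partial call, all this work, including packet building, costs $O(|J|L^3)=O(w)$. In a complete call, all packets of $F$ are opened. The retained trials thus have at most $w+|J|\le2w$ openings, and cost $O(wt/k)$. A deferred trial costs $O(t)$, which we charge to its link. That link is not passed to any descendant and is dead after the call, so it pays only once.

*Queue operations.* The queue holds $O(b)$ lists, and every block but the last has at least $\mu/2$. So there are $O(2^{5t})$ blocks, whereas $\mu=\Omega(2^{6t})$. We keep them in an array in reverse order. A split costs $O(\mu)$ and is paid for by the preceding insertions. An insertion takes $O(t)$ time.

*Lists of packets just opened by a child.* An iteration inserts at most $\mu+2b'$ lists. The block that is first after the removal therefore splits into $O(L^4)$ blocks during the iteration. A list with key $\preceq B'$ goes into one of these, in $O(\lambda)$ time, which is charged to the call.

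If instead the key lies in $(B',B]$, charge $O(t)$ to the first link of the list. Bounds of nested calls are nested, and keys never increase relative to them. At every ancestor call, this link will thus have key $\preceq$ the bound of the returning child. So it pays only once. Deleting a dead link is charged to that link.

*Lists of the removed block.* If the child is partial, scanning and reinsertion cost $O(\mu(L+t))=O(b')$, and the child has opened at least $b'$ packets. If the child is complete, each list loses all its links with key $\preceq B'$, and there is at least one. For a packet list, the lost links pay.

*Groups.* It remains to count first insertions of groups, deletions from them, and their handling in iterations with a complete child. In a partial call these cost $O(|J|t)=O(w)$.

In a complete call, scanning and deletion cost $O(|J|)$, and there are $O(w/k)$ groups and trees. Colour each packet of $F$ by the child that opens it, with one more colour for Step 4. The first link of a group is live when the group is inserted. Before a reinsertion that follows a complete child, that link has been killed by some child run since the previous insertion. So the number of these reinsertions is at most the number of colours among the targets of the group.

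A depth-first traversal crosses each edge twice. Summed over all groups, the number of colours is therefore $O(w/k)$ plus twice the number of edges of $F$ with differently coloured ends. Such an edge is a link, and the present call is the lowest one that opens both its packet and its target. Hence it can be charged $O(t)$, and this happens only once. $\square$

### 3.5. The algorithm

A *component* is a connected component of the selected arcs, ignoring directions. When all nodes but $r$ have selected arcs, each component not containing $r$ has exactly one cycle, and we remember a node on it. Components and contracted nodes are kept as disjoint sets. An open packet is *inner* if it has an open child.

**Algorithm B.**

*Contraction Phase*

1. Build the heaps, and select an arc for every node other than $r$.
2. For $i=0,1,\dots,L$: while some component without $r$ has fewer than $2^{i+1}$ original nodes, treat it by Steps 3–6.
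3. Contract its cycle to a node $s$. Call the component $H$, and set $b=2$.
4. With no packet open, run Search on the starting link, with bound $\infty$ and parameter $b$.
5. While an arc of an inner packet, or the selected arc of an absorbed node of $H$, has an unabsorbed tail other than $s$, absorb that tail through that arc.
6. Let $W$ consist of $s$ and the absorbed nodes of $H$. Contract $W$, using the offsets $p_x$, and call the new node $s$. If $\omega_0$ was absorbed, select the last arc of $P_{\omega_0}$ for $s$; this ends the treatment. Otherwise discard the arcs of the inner packets, double $b$, and return to Step 4.

*Expansion Phase*

7. Expand the arborescence formed by the selected arcs.

**LEMMA 3.7.** *In Step 6, $W$ is contractible or equals $\{s\}$. Any discarded arc is a loop. Any arc selected there is a cheapest non-loop arc entering the new node.*

*Proof.* An entry used in Step 5 has value $\preceq$ the level. For a selected arc this is P2. For an arc of an inner packet it follows from R1, since the arc costs no more than the descent links of its packet. Lemma 3.3(iii) therefore applies, and these inequalities persist. So the absorbed set $U$ is a ball of the initial problem, and the selected arcs of $W-s$ have their tails in $W$.

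Let $T_s$ consist of these selected arcs. For $x\in W-s$, let $T_x$ consist of $P_x$, which is a directed path from $x$ to $s$ in $W$, and of the selected arcs of the nodes of $W$ off this path. Following selected arcs backwards from any such node leads to the path, at $s$ at the latest. So $T_x$ is an $x$-arborescence on $W$, and its cost is $p_x$.

Let $T$ be a spanning $r$-arborescence entering $x\in W$ from outside. For $x=s$, the required inequality follows from the minimality of the $z_y$. For $x\ne s$, follow $T$ backwards from $s$ to the first node outside $W-x$. If the last arc is an exit, continue through auxiliary nodes as far as necessary. This gives a route $M$ leaving $U-x$. By P1, $p_x\preceq M[U-x]$. The latter is $\preceq$ the total cost of the arcs of $T$ entering $W-x$. Hence $W$ is contractible.

If $\omega_0\notin U$, Step 5 has put the tails of all arcs of inner packets into $W$, so these arcs become loops.

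Suppose that $\omega_0\in U$, and let the last arc $e$ of $P_{\omega_0}$ enter $x$. An arc $a$ entering $y\in W$ from outside $W$ gives a route leaving $U-\omega_0$ with value $p_y\oplus c_a$. Applying P1 to $x$ (if $x\ne s$) and then to $\omega_0$ gives
$$p_x\oplus c_e\preceq P_{\omega_0}[U-\omega_0]\preceq p_y\oplus c_a.\qquad\square$$

*Proof of Theorem 3.1.* We first analyse Algorithm B for $m\le nL$.

Consider an execution of Steps 4–6 that does not end a treatment. Suppose that it reduces the number of nodes by $u$ and discards $D$ arcs. It opens at most $1+u$ top packets. Every other open packet is a child of one of the $D/d$ inner packets. By Lemma 3.6, $b\le1+u+2D/d$. Since $b\ge2$,
$$b\le2u+4D/d.$$
So the values of $b$ in these executions sum to $O(n+m/d)=O(n)$. The last execution of a treatment has $b=2$ or twice the preceding value. Each treatment joins two components, so there are fewer than $n$ treatments. Thus all values of $b$ sum to $O(n)$.

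By Lemma 3.6, the searches take $O(nL/k+mt)$ time. Step 5 and the computation of the offsets take $O(db+\lambda|W|)$ time per execution, and $O(m\lambda)$ in all.

At the start of round $i$, every component without $r$ has at least $2^i$ original nodes. After a treatment, the joined component contains $r$ or has at least $2^{i+1}$ original nodes. So each original node takes part in at most one treatment per round, and listing the components in all rounds takes $O(n)$ time. A treatment has $O(L)$ contractions. Hence the heap containing a given arc is rebuilt $O(L^2)$ times.

In each heap, the arcs of the inner packets form a set closed under taking parents. Discarding $D$ such arcs leaves $h\le D+|W|$ subheaps, with $q$ arcs in all. We add the offsets at their roots and meld them. Over all contractions, including those of cycles, $\sum h=O(m)$ and $\sum q=O(mL^2)$. Since
$$h\log_2(q/h)\le2h\log_2L+q/L^2,$$
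melding takes $O(m\lambda)$ time in total.

When the rounds end, only the component of $r$ remains, so the selected arcs form an optimal arborescence. By Lemmas 3.2 and 3.7, its expansion is optimal in $G$. The total time is
$$O\big(nL/k+m\,k\min\{k,d\}\,\lambda\big).\tag{3.5}$$

If $m\lambda\le nL$, take $k=\lceil(nL/(m\lambda))^{1/3}\rceil$. Then (3.5) is $O((m\lambda)^{1/3}(nL)^{2/3})$. If $d\le\sqrt{L/\lambda}$, take $k=\lceil\sqrt{L/\lambda}/d\rceil$. Then (3.5) is $O(m\sqrt{L\lambda})$. When either condition fails, the corresponding term of the theorem is $\Omega(nL)$, and Section 3.2 suffices. Choosing the best of the three alternatives from $n$ and $m$ proves the theorem. $\square$

## 4. Applications

Let $\tau(n,m)$ be the bound of Theorem 3.1.

**Lexicographically Optimal Arborescence.** Let $V$ consist of the nonincreasing real vectors of dimension $K$, ordered lexicographically, and let $\oplus$ keep the $K$ largest coordinates of its two arguments. This is the principal application of [13]. An addition is a truncated merge, so each operation takes $O(K)$ comparisons of reals. For arbitrary vector costs the problem is therefore solved in $O(K\,\tau(n,m))$ time. For $m\ge n\log n$ this is linear in the size of the input.

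**Secondary Objectives.** Let $V'$ have Properties 1–4. Then so does $\mathbb R\times V'$, with coordinatewise addition and lexicographic order. Among all arborescences of least total real cost, we can thus find one that is best with respect to $V'$ in $O(\tau(n,m))$ operations. For example, we can minimize the largest delay of an arc among the arborescences of least total price.

**Real Costs.** For $V=(\mathbb R,+)$, the algorithms use only additions and comparisons, and costs may have either sign. The bound never exceeds that of [11], and is asymptotically smaller when $m=o(n\log n/\log\log n)$.

For particular semigroups, special methods may be faster. The bottleneck problem, where $\oplus$ is the maximum, can be solved in $O(\min\{m\log^*n,\ m+n\log n\})$ time [12], and we do not improve this. We also do not know whether Theorem 3.1 is best possible for general $V$ when $m=o(n\log n)$.
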